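# Local Convergence Properties of the Negative Centering Direction for Optimal Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsuchiya and Tanabe found that the Newton step toward the analytic center of a polyhedron, taken backwards, converges quadratically to a nearby vertex. We ask whether this is a peculiarity of the logarithmic barrier. It is shown that, at a nondegenerate vertex of an $n$-dimensional polyhedron, the property holds for every self-concordant barrier whose parameter has the least possible value $n$. At an arbitrary vertex, such a barrier is asymptotically logarithmically homogeneous, and the relative error of the step tends to zero under nontangential approach. For a linear program with a unique optimal solution, a predictor-corrector method therefore attains accuracy $2^{-L}$ in $O(L/\log L)$ iterations as $L\to\infty$, and in $O(\log L)$ iterations if the solution is nondegenerate. In the latter case the analogue of Iri and Imai's method is also locally quadratically convergent. The bound $L/\log L$ is attained on a square pyramid. For $n\ge3$, any excess of the parameter over $n$ allows a barrier for which steps along the tangent of the central trajectory converge at best linearly.

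## 1. Introduction

Let $d_{\rm C}$ be the Newton displacement for minimizing the logarithmic barrier of a system of linear inequalities. In 1990, Tsuchiya and Tanabe [13] proved that
$$x-d_{\rm C}(x)=x^*+O(\|x-x^*\|^2)\tag{1.1}$$
near any vertex $x^*$. They used this to explain the quadratic convergence of Iri and Imai's method [6], and remarked that there seemed to be no reason to expect (1.1). Their proof splits the barrier into the terms of the active and the inactive constraints.

The direction $d_{\rm C}$ is defined for every self-concordant barrier [10]. The parameter $\nu$ of the barrier governs the global complexity of path-following methods, and its least possible value on an $n$-dimensional polyhedron with a vertex is $n$. We call a barrier with $\nu=n$ *optimal*. The universal barrier [10, 7] and the entropic barrier [2, 3] are optimal, and the canonical barrier [4, 5] gives a third example. Such barriers need not split into terms belonging to the constraints, and their defining inequalities do not mention vertices. We ask whether optimality alone forces (1.1).

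We obtain the following results. In (2)–(4) the linear program is assumed to have a unique optimal solution $x^*$.

(1) At a nondegenerate vertex, (1.1) holds for every optimal barrier and for every manner of approach. In coordinates adapted to the edges at the vertex, the constant and the neighborhood depend only on $n$ (Theorems 5.1 and 5.2).

(2) At any vertex $x^*$, an optimal barrier has a logarithmically homogeneous limit under magnification. The error in (1.1) is $o(\|x-x^*\|)$ under nontangential approach, and the central trajectory has a limiting tangent (Theorem 6.1 and Corollary 6.2).

(3) With any optimal barrier, a predictor-corrector method with the usual global bound attains accuracy $2^{-L}$ in $O(L/\log L)$ iterations as $L\to\infty$. If $x^*$ is nondegenerate, this method and the analogue of Iri and Imai's method are locally quadratically convergent (Theorems 7.1 and 7.3).

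(4) The hypotheses are needed. For every such problem with $n\ge3$ and every $\nu>n$, there is a barrier for which exactly centered steps along the tangent of the central trajectory converge at best linearly. At the apex of a square pyramid there is an optimal barrier for which (1.1) fails and such steps need $\Omega(L/\log L)$ iterations (Theorems 8.2 and 8.3).

For the logarithmic barrier, local quadratic convergence is known under much weaker assumptions on degeneracy [12, 14]. That barrier is usually not optimal, so our results do not contain those.

The closest work on general barriers is by Nesterov and Tunçel [11]. They use the same prediction $x-d_{\rm C}$, and motivate it by the expectation that a barrier resembles a barrier of the tangent cone near a suitably nondegenerate solution. They prove (1.1) along the central trajectory under a boundedness assumption which, in the notation of §3, makes $\nabla\delta$ bounded there. Their superlinearly convergent polynomial method also requires a barrier of negative curvature. We make neither assumption. For optimal barriers, Theorem 5.1 proves the boundedness of $\nabla\delta$ along the trajectory at a nondegenerate vertex, and Theorem 8.3 shows that it can fail at a degenerate one.

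## 2. Problem

We consider the linear programming problem $\langle{\rm D}\rangle$:
$$\text{minimize } c^tx,\quad\text{subject to } x\in\mathcal P=\{x\in R^n\mid A^tx-b\ge0\}.$$
We assume the following conditions.

(i) $\mathcal P$ has an interior point.

(ii) There is a unique optimal solution $x^*$, which we take as the origin.

Let $K$ be the cone defined by the constraints active at $x^*$, and let $K^*$ be its dual cone. Then $\mathcal P\subset K$, the two sets coincide near the origin, and $c^tu\ge\gamma\|u\|$ on $K$ for some $\gamma>0$. The vertex $x^*$ is *nondegenerate* if it lies on exactly $n$ facets.

The letters $M$ and $\gamma$ denote positive constants which may depend on the problem and the barrier, and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the unit vectors.

Let $\phi$ be a convex $C^3$ function on ${\rm int}\,\mathcal P$ which tends to infinity at the boundary. Put
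$$\eta(x)=-\nabla\phi(x),\qquad B(x)=\nabla^2\phi(x),\qquad \|h\|_x=(h^tB(x)h)^{1/2},$$
and let $\|\cdot\|_x^*$ be the dual norm. We call $\phi$ a *barrier with parameter $\nu$* if
$$|D^3\phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad |\eta(x)^th|\le\sqrt\nu\,\|h\|_x .\tag{2.1}$$
The second inequality is equivalent to the concavity of $\exp(-\phi/\nu)$. The matrix $B(x)$ is positive definite, and $\nu\ge1$.

The *central trajectory* $x(s)$, $s>0$, is defined by $\eta(x(s))=c/s$. Proximity to it is measured by $\lambda(x,s)=\|c/s-\eta(x)\|_x^*$. We use the following standard facts [9, Chapter 4].

**(S1)** If $\rho=\|h\|_x<1$, then $x+h\in{\rm int}\,\mathcal P$,
$$(1-\rho)^2B(x)\preceq B(x+h)\preceq(1-\rho)^{-2}B(x),\qquad \|\eta(x+h)-\eta(x)+B(x)h\|_x^*\le\frac{\rho^2}{1-\rho}.$$
In particular, $|a^th|\le(a^tx)\|h\|_x$ for all $a\in K^*$ and all $h$.

**(S2)** If $y\in\mathcal P$, then $\eta(x)^t(x-y)\le\nu$. If also $\eta(x)^t(x-y)\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu\le3\nu$.

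**(S3)** If $\lambda(x,s)\le1/10$, then $\|x-x(s)\|_{x(s)}\le1/8$ and $c^tx\le2\nu s$. One Newton step for $c^tx/s+\phi(x)$ then reduces $\lambda$ to at most $1/81$.

The universal barrier is the logarithm of the volume of the polar set of $\mathcal P-x$. By the theorem of Lee and Yue [7], it has parameter $n$ on every $n$-dimensional convex domain containing no line.

**Remark 2.1.** Let $\mathcal P$ be bounded, and regard it as the section $\ell=1$ of a cone in $R^{n+1}$, where $\ell$ is linear. Take a logarithmically homogeneous barrier of degree $n+1$ on this cone, for example the canonical barrier. Its restriction to $\mathcal P$ is optimal. Indeed, its Newton displacement at $x$ is $x$ itself, and $\|x\|_x^2=n+1$. The projection onto $\ker\ell$ has squared norm $n+1-(\|\ell\|_x^*)^{-2}$, which is at most $n$ by (S1).

## 3. Search Directions of the Interior Point Methods

As in [13], the two basic directions are
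$$d_{\rm C}(x)=B(x)^{-1}\eta(x),\qquad d_{\rm AF}(x)=-B(x)^{-1}c .$$
Differentiating $\eta(x(s))=c/s$ gives $s\,x'(s)=d_{\rm C}(x(s))$. Thus $d_{\rm C}$ is tangent to the central trajectory.

We denote the error in (1.1) and the slack in (S2) by
$$r(x)=x-d_{\rm C}(x),\qquad \delta(x)=\nu-\eta(x)^tx\ge0 .$$
They are related by
$$\nabla\delta(x)=B(x)x-\eta(x)=B(x)r(x).\tag{3.1}$$
A form of this identity appears in [11, Remark 1].

The analogue of Iri and Imai's method for an optimal barrier applies the Newton method, with an exact line search, to
$$F(x)=(c^tx)^{n+2}\exp\phi(x).\tag{3.2}$$
We denote its Newton displacement by $d_{\rm N}$. The original method uses the logarithmic barrier of $m$ constraints and the exponent $m+1$.

We also consider a predictor-corrector method with an adaptive step in the manner of [8]. Given $(x,s)$ with $\lambda(x,s)\le1/10$, let $d_s=d_{\rm C}+d_{\rm AF}/s$ be the Newton displacement toward $x(s)$, and put
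$$y(\sigma)=x-(1-\sigma)d_{\rm C}+\sigma d_s=\sigma(x+d_s)+(1-\sigma)r(x).\tag{3.3}$$
Call $\sigma\in(0,1]$ *admissible* if $y(\sigma)\in{\rm int}\,\mathcal P$ and $\lambda(y(\sigma),\sigma s)\le1/10$. Let $\bar\sigma$ be the infimum of those $\sigma$ for which every number in $[\sigma,1]$ is admissible.

If $\bar\sigma=0$, then $y(0)=x^*$ by (S3), and the method stops. Otherwise $\bar\sigma$ is admissible, by (S3) and continuity. We then put $s^+=\bar\sigma s$ and $x^+=y(\bar\sigma)$. Further centering is optional: any $x^+$ with $\lambda(x^+,s^+)\le1/10$ may be used instead. We count iterations, and not the barrier evaluations in the search for $\bar\sigma$.

## 4. Basic Lemmas

The lemmas of this section hold for every barrier. The first is a version, for bounded segments, of the theorem on recession directions (see [11, Theorem 1]).

**Lemma 4.1.** If $x\in{\rm int}\,\mathcal P$ and $x+2h\in\mathcal P$, then
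$$\eta(x)^th\ge\|h\|_x-\nu-1,\qquad \phi(x)\ge\phi(x+h)+\log(1+\|h\|_x)-\nu-1 .$$

**Proof:** We may assume $h\ne0$. Put $f(\tau)=\phi(x+\tau h)$ and $\rho=1/\|h\|_x$. By (2.1), $(f'')^{-1/2}$ has Lipschitz constant 1, so $f''(\tau)\ge(\rho+\tau)^{-2}$ on $[0,1]$. Hence $f(\tau)+\log(\rho+\tau)$ is convex there.

By (S2), $f'(1)\le\nu$. The derivative of this convex function is therefore at most $\nu+1$ throughout $[0,1]$. Evaluation at $0$ gives the first inequality, and integration gives the second. ∎

**Lemma 4.2.** There is $p\in{\rm int}\,\mathcal P$ such that $\phi(sp)\ge-n\log s-M$ for $0<s\le1/2$. In particular, $\nu\ge n$.

**Proof:** Take faces $\{0\}=K_0\subset K_1\subset\dots\subset K_n=K$ with $\dim K_j=j$. Choose $p_j$ in the relative interior of $K_j$, so short that every $\sum\tau_jp_j$ with $0\le\tau_j\le2$ satisfies the inactive constraints strictly. Put $p=\sum p_j$ and
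$$y_j=p_1+\dots+p_j+s(p_{j+1}+\dots+p_n)\qquad(j=0,\dots,n).$$
These are interior points, with $y_0=sp$ and $y_n=p$.

Choose $a\in K^*$ which vanishes on $K_{j-1}$ and is positive at $p_j$. For $h=y_j-y_{j-1}=(1-s)p_j$, (S1) gives
$$\|h\|_{y_{j-1}}\ge\frac{a^th}{a^ty_{j-1}}\ge\frac\gamma s .$$
By Lemma 4.1, $\phi(y_{j-1})\ge\phi(y_j)-\log s-M$. Summation over $j$ proves the first assertion.

By (S2), $\phi(sp)+\nu\log s$ is nondecreasing in $s$. It is thus bounded above as $s\to0$, which forces $\nu\ge n$. ∎

We magnify the barrier at the vertex by putting
$$\phi_s(u)=\phi(su)+n\log s .$$
This is a barrier with parameter $\nu$ for $\mathcal P/s$.

**Lemma 4.3.** Let $C\subset{\rm int}\,K$ be compact. For all small $s$, we have $\gamma I\preceq\nabla^2\phi_s\preceq MI$ on $C$, and the first and third derivatives of $\phi_s$ are bounded by $M$ on $C$. In particular, $\|h\|_{su}=\Theta(\|h\|/s)$ uniformly for $u\in C$.

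**Proof:** The lower bound follows from (S1), since the normals of the active constraints span $R^n$.

There is $\rho>0$ such that $u\pm h\in\mathcal P/s$ whenever $u\in C$, $\|h\|\le\rho$ and $s$ is small. The second part of (S2) applies to one of these two points, and gives the upper bound. The remaining bounds follow from (2.1). ∎

The next lemma expresses the familiar fact that central points lie deep inside the level sets of the objective function (cf. [1]).

**Lemma 4.4.** For all small $s$, we have $s/2\le c^tx(s)\le\nu s$. There is a compact set $C\subset{\rm int}\,K$ such that $x/s\in C$ whenever $s$ is small and $\lambda(x,s)\le1/10$.

**Proof:** Let $x=x(s)$. By (S2), $c^tx\le\nu s$, so $\|x\|=O(s)$. For small $s$ we may therefore apply Lemma 4.1 with $h=2(\nu+1)x$. Since $\|x\|_x\ge1$ by (S1), this gives $c^tx/s=\eta(x)^tx\ge1/2$.

For small $s$, the set $\{y\in K\mid c^ty\le s/2\}$ lies in $\mathcal P$. By (S2), it lies in the ellipsoid $\|y-x\|_x\le3\nu$. It also contains a ball of radius $\gamma s$. Hence $\|h\|_x\le M\|h\|/s$ for all $h$, and by (S1) the distance of $x(s)/s$ from the boundary of $K$ is bounded below.

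Finally, let $\lambda(x',s)\le1/10$. By (S3) and (S1), $\frac78a^tx\le a^tx'\le\frac98a^tx$ for every $a\in K^*$. This proves the assertion for $x'$. ∎

## 5. Properties of the Negative Centering Direction at a Nondegenerate Vertex

In this section $x^*$ is nondegenerate. We choose coordinates in which
$$K=R^n_+,\qquad e_1,\dots,e_n\in\mathcal P .\tag{5.1}$$
For a polytope, the $e_j$ may be taken to be the vertices adjacent to $x^*$. We write $X={\rm diag}[x]$.

The proof of the next theorem has two parts. The first is a quantitative form of the standard argument for the bound $\nu\ge n$ [10, Proposition 2.3.6; 9, §4.3]. It controls the gradient and the diagonal of the Hessian. Interpolation with the bound on the third derivatives would then control the other entries only to order $\sqrt\varepsilon$, giving convergence of order $3/2$. The second part obtains order $\varepsilon$ from a one-sided bound on the pure third derivatives.

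**Theorem 5.1.** Assume (5.1), and let $\phi$ be any barrier with parameter $\nu$. Let $x>0$, and suppose that
$$\varepsilon=\nu-n+12\nu\|x\|_1\le1 .$$
Then $|x_j\eta_j(x)-1|\le\varepsilon$ for all $j$, every entry of $XB(x)X-I$ has absolute value at most $186\varepsilon$, and
$$\|r(x)\|_x\le200\,n^2\varepsilon .\tag{5.2}$$

**Proof:** Let $z\in[1/2,3/2]^n$ and $y=Xz$. Then $\|y\|_1\le1/8$, so $y$ is an interior point and $y+e_j/2\in\mathcal P$. Put
$$g_j=y_j\eta_j(y),\qquad \rho_j=y_j\sqrt{B_{jj}(y)} .$$
By (S1), $\rho_j\ge1$. Lemma 4.1 with $h=e_j/4$ gives $\eta_j(y)\ge\sqrt{B_{jj}(y)}-8\nu$. Thus
$$g_j-1+8\nu y_j\ge\rho_j-1\ge0 .$$
By (S2), $\sum g_j\le\nu$. The left hand sides therefore add up to at most $\nu-n+8\nu\|y\|_1\le\varepsilon$. Since also $8\nu y_j\le\varepsilon$, we obtain
$$|g_j-1|\le\varepsilon,\qquad 1\le\rho_j\le1+\varepsilon .\tag{5.3}$$

Now consider $f(z)=\phi(Xz)+\sum_j\log z_j$, and denote its partial derivatives by subscripts. We have
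$$f_j=\frac{1-g_j}{z_j},\qquad f_{jj}=\frac{\rho_j^2-1}{z_j^2},\qquad f_{jjj}\ge-\frac{2(\rho_j^3-1)}{z_j^3},$$
where the inequality is (2.1) in the direction $e_j$. By (5.3),
$$|f_j|\le2\varepsilon,\qquad 0\le f_{jj}\le12\varepsilon,\qquad f_{jjj}\ge-112\varepsilon$$
on the cube. For $i\ne j$, apply Lemma A.1 of the Appendix in the plane of $z_i,z_j$ through $\mathbf 1=(1,\dots,1)^t$. It gives
$$|f_{ij}(\mathbf 1)|\le(16+30+140)\varepsilon=186\varepsilon .$$
Since $\nabla^2f(\mathbf 1)=XB(x)X-I$, the first two assertions are proved.

By (3.1), $XBr=(XBX)\mathbf 1-X\eta$. Each component of this vector has absolute value at most $187n\varepsilon$. By (S1), $\|e_j\|_x^*\le x_j$. Hence
$$\|r\|_x=\|Br\|_x^*\le\sum_jx_j|(Br)_j|\le187n^2\varepsilon .\qquad∎$$

Put $M_n=2400n^3$. For an optimal barrier, (5.2) and (S1) give
$$\|r(x)\|_x\le M_n\|x\|_1,\qquad |r_j(x)|\le M_n\|x\|_1\,x_j\qquad\Big(x>0,\ \|x\|_1\le\frac1{12n}\Big).\tag{5.4}$$
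This is (1.1), in a componentwise form which also allows us to maintain feasibility.

**Theorem 5.2.** Let $\phi$ be an optimal barrier, and assume (5.1). If $x^{(0)}>0$ and $\|x^{(0)}\|_1<1/(3M_n)$, then the iteration
$$x^{(i+1)}=x^{(i)}-\mu^{(i)}d_{\rm C}(x^{(i)}),\qquad \mu^{(i)}=1-2M_n\|x^{(i)}\|_1,$$
stays in ${\rm int}\,\mathcal P$ and converges to $x^*$, with $\|x^{(i+1)}\|_1\le3M_n\|x^{(i)}\|_1^2$.

**Proof:** One step maps $x$ to $x^+=(1-\mu)x+\mu r(x)$, where $0<\mu<1$. By (5.4),
$$M_n\|x\|_1x_j\le x_j^+\le3M_n\|x\|_1x_j .$$
The theorem follows by induction. ∎

The order two cannot be raised. The logarithmic barrier of $[0,1]^n$ is optimal, and for it $r_j(x)=x_j^2/(x_j^2+(1-x_j)^2)$.

## 6. Properties of the Negative Centering Direction at an Arbitrary Vertex

At a degenerate vertex the pointwise argument for (5.3) is not available. We use instead the integral of $\delta$ along rays, which is finite for an optimal barrier by Lemma 4.2.

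**Theorem 6.1.** Let $\phi$ be an optimal barrier.

(a) As $s\to0$, $\phi_s$ converges in $C^2$ on compact subsets of ${\rm int}\,K$. The limit $\phi_0$ has a positive definite Hessian and satisfies $\phi_0(\tau u)=\phi_0(u)-n\log\tau$.

(b) Let $C\subset{\rm int}\,K$ be compact, and put $E(s)=\max_{u\in C}\|r(su)\|_{su}$ for small $s$. Then $E(s)\to0$ as $s\to0$. Moreover,
$$\sum_iE(s_i)^{n+2}<\infty\tag{6.1}$$
for every sequence of small positive numbers with $s_{i+1}\le s_i/2$.

**Proof:** Since $\nu=n$, we have
$$s\frac{\partial}{\partial s}\phi_s(u)=\delta(su)\ge0 .\tag{6.2}$$
Thus $\phi_s(u)$ decreases as $s$ decreases. By Lemma 4.2, it is bounded below at $u=p$. By the gradient bound of Lemma 4.3, it is then uniformly bounded below on every compact subset of ${\rm int}\,K$. Hence it has a finite limit $\phi_0$.

Lemma 4.3 and the Arzelà–Ascoli theorem give convergence in $C^2$ and the positive definiteness. The homogeneity follows from $\phi_s(\tau u)=\phi_{s\tau}(u)-n\log\tau$. This proves (a).

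For any compact $S\subset{\rm int}\,K$ and any small fixed $\tau_0$, (6.2) now gives
$$\int_0^{\tau_0}\delta(\tau u)\frac{d\tau}\tau=\phi_{\tau_0}(u)-\phi_0(u)\le M\qquad(u\in S).\tag{6.3}$$

To prove (b), choose $\rho>0$ such that the closed $\rho$-neighborhood $C'$ of $C$ lies in ${\rm int}\,K$. Put $\delta_s(u)=\delta(su)=n+\nabla\phi_s(u)^tu$. By Lemma 4.3, there is $M_1$, independent of small $s$, such that $\|\nabla\delta_s\|\le M_1\rho$ and $\|\nabla^2\delta_s\|\le M_1$ on $C'$.

Let $u\in C$ attain $E(s)$, and put $G=\|\nabla\delta_s(u)\|$. By (3.1) and Lemma 4.3, $G=\Theta(E(s))$. Since $\delta_s$ is nonnegative at $u-\nabla\delta_s(u)/M_1\in C'$, Taylor's formula gives $\delta_s(u)\ge G^2/(2M_1)$. It then gives $\delta_s\ge G^2/(5M_1)$ on the ball of radius $G/(4M_1)$ about $u$. Consequently
$$E(s)^{n+2}\le M\int_{C'}\delta(su)\,du\le M'\int_{sC'}\frac{\delta(x)}{\|x\|^n}\,dx .$$

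If $s_{i+1}\le s_i/2$, each point belongs to a bounded number of the sets $s_iC'$. All but finitely many of these sets lie in
$$\{\tau u\mid0<\tau\le\tau_0,\ u\in S\},\qquad S=\{v/\|v\|\mid v\in C'\}.$$
In polar coordinates, the integral of $\delta(x)\|x\|^{-n}$ over this set is finite by (6.3). This proves (6.1).

If $E(s)$ did not tend to zero, we could choose a sequence which violates (6.1). ∎

The objective function played no role in Theorems 5.1, 5.2 and 6.1. They apply at any vertex of $\mathcal P$, nondegenerate in the case of the first two.

**Corollary 6.2.** For an optimal barrier, $x(s)/s$ and $x'(s)$ both converge, as $s\to0$, to the unique point $u^*\in{\rm int}\,K$ with $\nabla\phi_0(u^*)=-c$.

**Proof:** By Lemma 4.4, $x(s)/s$ stays in a compact subset of ${\rm int}\,K$. It satisfies $\nabla\phi_s(x(s)/s)=-c$. By Theorem 6.1(a), every accumulation point solves $\nabla\phi_0=-c$, and the solution is unique by strict convexity. Finally, $x'(s)=(x(s)-r(x(s)))/s$, and $r(x(s))=o(s)$ by Theorem 6.1(b) and Lemma 4.3. ∎

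**Remark 6.3.** Particular optimal barriers can do much better. For the entropic barrier of a polytope, $x$ and $B(x)^{-1}$ are the mean and the covariance of the density proportional to $\exp(-\eta(x)^ty)$ on $\mathcal P$ [2]. Hence $r(x(s))/s=m_s-\Sigma_sc$, where $m_s$ and $\Sigma_s$ are the mean and the covariance of the density proportional to $\exp(-c^tu)$ on $\mathcal P/s$.

If $\mathcal P/s$ is replaced by $K$, this difference vanishes by Euler's identity, since the mean is then homogeneous of degree $-1$ in $c$. The replacement changes the moments by $O(e^{-\gamma/s})$. Thus $\|r(x(s))\|=O(e^{-\gamma/s})$ at any vertex.

## 7. Local Convergence Properties of Iri and Imai's Method and the Predictor-Corrector Method

**Theorem 7.1.** Let $\phi$ be an optimal barrier, and let $x^*$ be nondegenerate. Start the Newton method for (3.2), with an exact line search, at an interior point sufficiently close to $x^*$. Then either some search line ends at $x^*$, or the iterates converge quadratically to $x^*$.

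**Proof:** We use the coordinates (5.1), in which $c>0$. Put $q=n+2$ and
$$g=\nabla\log F=\frac{qc}{c^tx}-\eta,\qquad W=\frac{\nabla^2F}F=B+gg^t-\frac{q\,cc^t}{(c^tx)^2}.$$
With $\alpha=c^th/c^tx$ and $\beta=\eta^th$, we have
$$h^tWh=\|h\|_x^2+(q\alpha-\beta)^2-q\alpha^2\ge\|h\|_x^2-\frac{\beta^2}{q-1}\ge\frac{\|h\|_x^2}{n+1}.$$
Thus $F$ is strictly convex and $d_{\rm N}=-W^{-1}g$.

Since $g^tx=2+\delta$, we find $Wx=Br+(1+\delta)g$. The search line therefore passes through
$$w=x+(1+\delta)d_{\rm N}=W^{-1}Br,$$
and $\|w\|_x\le(n+1)\|r\|_x$. By (5.4) and (S1), $|w_j|\le\theta x_j$, where $\theta=(n+1)M_n\|x\|_1$. We assume $(3n+4)\theta<1$.

Write the search line as $v(\sigma)=\sigma x+(1-\sigma)w$, $\sigma\le1$. All coordinates decrease as $\sigma$ decreases. The line thus reaches the boundary, where $F$ tends to infinity unless the end point is $x^*$. Outside that case, the line search has a solution.

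Let $(3n+3)\theta\le\sigma\le1$ and $v=v(\sigma)$. Then $(3n+2)|w_j|\le v_j\le x_j$, and $|v_j\eta_j(v)|\le2$ by Theorem 5.1. Hence
$$\sigma\frac d{d\sigma}\log F(v)=g(v)^t(v-w)\ge2-\frac{q+2n}{3n+2}=1 .$$
The minimum is therefore attained at some $\sigma<(3n+3)\theta$. The new iterate satisfies $0<x_j^+\le(3n+4)\theta x_j$, so $\|x^+\|_1\le(3n+4)(n+1)M_n\|x\|_1^2$. ∎

We turn to the predictor-corrector method. The first part of the next lemma is the usual short-step estimate.

**Lemma 7.2.** For every barrier, $\bar\sigma\le1-1/(20\sqrt\nu)$. For an optimal barrier, $\bar\sigma\le M\|r(x)\|_x$ whenever $s$ is sufficiently small.

**Proof:** Let $1-1/(20\sqrt\nu)\le\sigma\le1$ and $h=y(\sigma)-x$. Since $\|d_{\rm C}\|_x\le\sqrt\nu$ and $\|d_s\|_x\le1/10$, we have $\|h\|_x\le0.15$. From $c/s=B(d_{\rm C}-d_s)$ we obtain
$$\frac c{\sigma s}-\eta+Bh=B\Big(\frac{(1-\sigma)^2}\sigma d_{\rm C}-\frac{1-\sigma^2}\sigma d_s\Big).$$
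The dual norm of this vector is at most $0.013$. By (S1),
$$\lambda(y(\sigma),\sigma s)\le\frac{0.013+0.027}{0.85}<\frac1{10}.$$
This proves the first assertion.

Now let $\nu=n$, and let $C$ be the set of Lemma 4.4. The function $\Lambda_s(u)=\lambda(su,s)$ is the norm of $c+\nabla\phi_s(u)$ with respect to $\nabla^2\phi_s(u)^{-1}$. By Theorem 6.1(a), it converges uniformly to a continuous function on a compact neighborhood of $C$. Hence there is $\rho>0$ such that, for all small $s$ and $s'$,
$$u\in C,\ \|u'-u\|\le\rho\quad\Longrightarrow\quad s'u'\in{\rm int}\,\mathcal P,\quad \Lambda_{s'}(u')\le\Lambda_s(u)+1/20 .$$

By (S3), the point $u=(x+d_s)/s$ satisfies $\Lambda_s(u)\le1/81$, so it belongs to $C$. By (3.3),
$$\frac{y(\sigma)}{\sigma s}=u+\frac{1-\sigma}{\sigma s}\,r(x).$$
Every $\sigma\in(0,1]$ with $\sigma\ge\|r(x)\|/(\rho s)$ is therefore admissible. Since $x/s\in C$, Lemma 4.3 completes the proof. ∎

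By (S3) and the first part of the lemma, the method started at $s_0$ attains $c^tx\le2^{-L}$ within $O(\sqrt\nu\,(L+\log(2\nu s_0)))$ iterations. For an optimal barrier, the dependence on $L$ is eventually better.

**Theorem 7.3.** Let $\phi$ be an optimal barrier, and suppose that the predictor-corrector method does not stop at $x^*$. Let $s_i$ be its successive parameters.

(a) We have $s_{i+1}/s_i\to0$ and $s_N\le s_0(M/N)^{N/(n+2)}$. Hence $c^tx\le2^{-L}$ after $O(L/\log L)$ iterations, as $L\to\infty$.

(b) If $x^*$ is nondegenerate, then $s_{i+1}\le Ms_i^2$ for large $i$, and $O(\log L)$ iterations suffice.

**Proof:** By Lemma 7.2, $s_i\to0$. By Lemmas 4.4 and 7.2, $\bar\sigma_i=s_{i+1}/s_i\le ME(s_i)$ for large $i$. By Theorem 6.1(b), $\bar\sigma_i\to0$. Eventually $s_{i+1}\le s_i/2$, so (6.1) gives $\sum\bar\sigma_i^{n+2}\le M$. By the inequality of the arithmetic and geometric means,
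$$(s_N/s_0)^{n+2}=\prod_{i<N}\bar\sigma_i^{n+2}\le(M/N)^N .$$
Together with (S3), this proves (a).

In case (b), (5.4) gives $E(s)=O(s)$, so $\bar\sigma_i=O(s_i)$. ∎

## 8. Barriers with Slow Convergence

A *tangent method* is an iteration of the following kind. From $x(s)$, it moves to any feasible point $y$ on the tangent line $x(s)+R\,d_{\rm C}$. It then recenters exactly at $x(s^+)$, where $c^ty/(2\nu)\le s^+\le s$.

By (S3), the method of §3 with exact centering is a tangent method. The definition also permits a step all the way to the boundary, followed by recentering at the same objective value. The lower bounds below concern tangent methods only.

Define
$$\kappa(s)=s\max\{\nabla\delta(x(s))^th\mid c^th=0,\ \|h\|=1\}.$$

**Lemma 8.1.** For every barrier and all small $s$, we have $\|r(x(s))\|\ge\gamma s\kappa(s)$. Every tangent method satisfies $s^+\ge\gamma s\kappa(s)$.

**Proof:** A point of the tangent line has the form $y=r+\tau d_{\rm C}$, and $Bd_{\rm C}=c/s$. If $c^th=0$ and $\|h\|=1$, then (3.1) and Lemmas 4.3 and 4.4 give
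$$\nabla\delta^th=h^tBy\le M\|y\|/s^2 .$$
Thus $\|y\|\ge\gamma s\kappa(s)$. Taking $y=r$ proves the first assertion. The second follows because $c^ty\ge\gamma\|y\|$ for feasible $y$. ∎

**Theorem 8.2.** Let $n\ge3$ and $\nu>n$. Every problem $\langle{\rm D}\rangle$ satisfying (i) and (ii) has a barrier with parameter $\nu$ such that $\|r(x(s))\|\ge\gamma s$ for all small $s$. For this barrier, every tangent method started at a sufficiently small $s$ satisfies $s^+\ge\gamma s$, and needs $\Omega(L)$ iterations to attain $c^tx\le2^{-L}$.

**Proof:** Let $\phi^\circ$ be the universal barrier. Quantities belonging to it are marked with $\circ$. Choose $a_1,a_2$ such that $c,a_1,a_2$ are linearly independent and $c\pm a_j\in K^*$. Put
$$\chi(x)=\frac{a_1^tx}{c^tx}\cos(\log c^tx)+\frac{a_2^tx}{c^tx}\sin(\log c^tx).$$
We have $|a_j^tx|\le c^tx$. By (S1), $|c^th|$ and $|a_j^th|$ are at most $(c^tx)\|h\|_x^\circ$. Hence $\chi$ is bounded, and there is $M_0$ such that its derivatives of orders $k=1,2,3$ in the direction $h$ are at most $M_0(\|h\|_x^\circ)^k$ in absolute value.

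For $0<\alpha\le1$, define
$$\phi=(1+\alpha)\phi^\circ+\frac\alpha{10M_0}\chi .$$
If $\|h\|_x^\circ=1$, then
$$D^2\phi[h,h]\ge1+0.9\alpha,\qquad |D^3\phi[h,h,h]|\le2+2.1\alpha,\qquad |D\phi[h]|\le\sqrt n\,(1+1.1\alpha).$$
Since $2(1+0.9\alpha)^{3/2}\ge2+2.7\alpha$, the function $\phi$ is a barrier with parameter $n(1+1.1\alpha)^2$. We choose $\alpha$ so that this is at most $\nu$.

For $c^th=0$, direct differentiation gives
$$\nabla\delta^th=(1+\alpha)(\nabla\delta^\circ)^th+\frac\alpha{10M_0}\cdot\frac{a_2^th\,\cos(\log c^tx)-a_1^th\,\sin(\log c^tx)}{c^tx}.$$
We evaluate this on the central trajectory of $\phi$. By Lemma 4.4, $x(s)/s$ stays in a compact subset of ${\rm int}\,K$. Theorem 6.1(b) for $\phi^\circ$, with (3.1) and Lemma 4.3, shows that $\|\nabla\delta^\circ\|=o(1/s)$.

By the linear independence, the maximum of the last numerator over unit vectors $h$ with $c^th=0$ is bounded below by a positive constant. Also $c^tx(s)\le\nu s$. Hence $\kappa(s)\ge\gamma$ for small $s$, and Lemmas 8.1 and 4.4 complete the proof. ∎

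**Theorem 8.3.** Consider the minimization of $x_3$ over the pyramid
$$\mathcal P=\{x\in R^3\mid |x_1|\le x_3,\ |x_2|\le x_3,\ x_3\le1\}.$$
There is an optimal barrier such that $\|r(x(s))\|\ge\gamma s/\log^2s$ for all small $s$. For this barrier, every tangent method started at a sufficiently small $s$ needs $\Omega(L/\log L)$ iterations to attain $c^tx\le2^{-L}$.

**Proof:** Write $z=x_3$ and $\xi_j=x_j/z$ for $j=1,2$. We first describe an optimal barrier with some room in (2.1), then perturb it, and finally estimate $\kappa$.

*The initial barrier.* Integration over $K^*=\{y\mid|y_1|+|y_2|\le y_3\}$ gives
$$\int_{K^*}e^{-y^tx}\,dy=\frac{4z}{(z^2-x_1^2)(z^2-x_2^2)} .$$
This integral is $3!$ times the volume of the polar set of $K-x$. Up to an additive constant, the universal barrier of $K$ is therefore
$$\Phi(x)=-3\log z-\log(1-\xi_1^2)-\log(1-\xi_2^2).$$
The cone over $\mathcal P$ is linearly isomorphic to $K\times R_+$. By Remark 2.1, $\phi^\circ=\Phi-\log(1-z)$ is an optimal barrier for $\mathcal P$. In particular, the function
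$$\psi^\circ=e^{-\phi^\circ/3}=zQ^\circ,\qquad Q^\circ=\big[(1-\xi_1^2)(1-\xi_2^2)(1-z)\big]^{1/3},$$
is concave.

At the point $e_3$ we have
$$D^2\Phi[h,h]=3h_3^2+2(h_1^2+h_2^2),\qquad D^3\Phi[h,h,h]=-6h_3^3-12h_3(h_1^2+h_2^2).$$
When the first expression equals 1, the second has absolute value $6|h_3|(1-2h_3^2)\le4/\sqrt6<1.7$. By homogeneity and continuity, there is $\theta\in(0,1/24]$ such that
$$|D^3\phi^\circ[h,h,h]|\le1.8\,(\|h\|_x^\circ)^3,\qquad \|h\|_x^\circ\ge\|h\|/z\qquad\text{if }\ \xi_1^2,\ \xi_2^2,\ z\le6\theta .\tag{8.1}$$

*The perturbation.* Put $w=Q^\circ-1+\theta+\theta\xi_1$. Then $w\le2\theta$ everywhere. Where $w\ge0$, we have $Q^\circ\ge1-2\theta$, and hence (8.1) applies.

Let $\zeta(u)=\max(u,0)^4$, which is convex and $C^3$. Let $d\pi=d\tau/(\tau\log^2\tau)$, which is a probability measure on $(0,1/e)$. For $0<\alpha\le1$, define
$$Q=Q^\circ-\alpha\int\zeta(w-\tau/z)\,d\pi(\tau),\qquad \psi=zQ,\qquad \phi=-3\log\psi .$$

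With the affine function $\ell_\tau=(1-\theta)z-\theta x_1+\tau$, the function $\psi$ is the average with respect to $\pi$ of
$$\psi^\circ-\alpha z\,\zeta\big((\psi^\circ-\ell_\tau)/z\big).$$
The function $v-\alpha z\zeta((v-\ell)/z)$ is jointly concave in $(v,\ell,z)$ for $z>0$. It is nondecreasing in $v$ as long as $(v-\ell)/z\le2\theta$, because $\alpha\zeta'(2\theta)\le1$. Hence $\psi$ is concave, which is the second inequality of (2.1) with $\nu=3$.

The difference $\phi-\phi^\circ$ is bounded and $C^3$. It vanishes, with its derivatives up to order three, where $w\le0$. Where $w>0$, only values $\tau\le2\theta z$ contribute to the integral. For these values, the $k$-th derivatives of $w-\tau/z$ with respect to $x$ are $O(z^{-k})$. Thus the $k$-th derivatives of $\phi-\phi^\circ$ are $O(\alpha z^{-k})$ for $k\le3$. By (8.1), the first inequality of (2.1) holds when $\alpha$ is small. We fix such an $\alpha$. Then $\phi$ is an optimal barrier.

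*The estimate of $\kappa$.* Since $\pi((0,z))\to0$ as $z\to0$, the limit $\phi_0$ of Theorem 6.1 is $\Phi$. By Corollary 6.2, $x(s)/s\to3e_3$. Along the central trajectory we therefore have $(\xi_1,\xi_2,z)\to0$ and $z/s\to3$.

Regard all functions as functions of $(\xi_1,\xi_2,z)$. Then $\delta=-3zQ_z/Q$. Differentiating $Q$ and substituting $\tau=uz$, we obtain
$$\delta=\frac{3(\alpha J+R)}Q,\qquad J=\int_0^{2\theta}\zeta'(w-u)\,\frac{du}{\log^2(uz)},$$
where $R$ and $\partial R/\partial\xi_1$ are $O(z)$.

As $(\xi_1,\xi_2,z)\to0$, we have
$$w\to\theta,\qquad \partial w/\partial\xi_1\to\theta,\qquad Q\to1,\qquad \partial Q/\partial\xi_1\to0 .$$
The ratio $\log^2z/\log^2(uz)$ is at most 1 and tends to 1. By dominated convergence,
$$J\log^2z\to\zeta(\theta),\qquad \frac{\partial J}{\partial\xi_1}\log^2z\to\theta\zeta'(\theta)=4\theta^4 .$$
Hence $(\partial\delta/\partial\xi_1)\log^2z\to12\alpha\theta^4>0$. Since $\nabla\delta^te_1=z^{-1}\partial\delta/\partial\xi_1$ and $c^te_1=0$, we conclude that $\kappa(s)\ge\gamma/\log^2s$.

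Lemma 8.1 gives the bound on $r$, and also $s^+\ge\gamma s/\log^2s$. As long as $s\ge2^{-L}$, one iteration increases $\log(1/s)$ by $O(\log L)$ at most. Together with Lemma 4.4, this proves the bound on the number of iterations. ∎

## 9. Conclusion

At a nondegenerate vertex, the quadratic convergence found by Tsuchiya and Tanabe holds for every barrier with the optimal parameter. For the exactly centered predictor-corrector method on problems with a unique optimal solution, the number of iterations for accuracy $2^{-L}$ behaves as follows when $L\to\infty$.

| Barrier | Optimal vertex | Iterations |
|---|---|---|
| $\nu=n$ | nondegenerate | $O(\log L)$ |
| $\nu=n$ | arbitrary | $O(L/\log L)$, attained on a square pyramid |
| $\nu>n$, $n\ge3$ | arbitrary | $O(L)$, attained by some barrier on every problem |

The constants in this table depend on the problem and the barrier. We have not addressed the cost of evaluating an optimal barrier, nor problems with several optimal solutions. We also do not know whether every degenerate vertex admits an optimal barrier for which (1.1) fails, or whether the canonical barrier satisfies (1.1) at degenerate vertices.

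## Reference

[1] X. Allamigeon, S. Gaubert and N. Vandame: No Self-Concordant Barrier Interior Point Method is Strongly Polynomial. arXiv:2201.02186 (2022).

[2] S. Bubeck and R. Eldan: The Entropic Barrier: Exponential Families, Log-Concave Geometry, and Self-Concordance. *Mathematics of Operations Research*, Vol. 44 (2019), pp. 264-276.

[3] S. Chewi: The Entropic Barrier is $n$-Self-Concordant. arXiv:2112.10947 (2021).

[4] D. J. F. Fox: A Schwarz Lemma for Kähler Affine Metrics and the Canonical Potential of a Proper Convex Cone. *Annali di Matematica Pura ed Applicata*, Vol. 194 (2015), pp. 1-42.

[5] R. Hildebrand: Canonical Barriers on Convex Cones. *Mathematics of Operations Research*, Vol. 39 (2014), pp. 841-850.

[6] M. Iri and H. Imai: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol. 1 (1986), pp. 455-482.

[7] Y. T. Lee and M.-C. Yue: Universal Barrier is $n$-Self-Concordant. *Mathematics of Operations Research*, Vol. 46 (2021), pp. 1129-1148.

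[8] S. Mizuno, M. J. Todd and Y. Ye: On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming. *Mathematics of Operations Research*, Vol. 18 (1993), pp. 964-981.

[9] Yu. Nesterov: *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[10] Yu. Nesterov and A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[11] Yu. Nesterov and L. Tunçel: Local Superlinear Convergence of Polynomial-Time Interior-Point Methods for Hyperbolicity Cone Optimization Problems. *SIAM Journal on Optimization*, Vol. 26 (2016), pp. 139-170. (Numbering as in arXiv:1412.1857.)

[12] T. Tsuchiya: Quadratic Convergence of the Iri-Imai Algorithm for Degenerate Linear Programming Problems. *Journal of Optimization Theory and Applications*, Vol. 87 (1995), pp. 703-726.

[13] T. Tsuchiya and K. Tanabe: Local Convergence Properties of New Methods in Linear Programming. *Journal of the Operations Research Society of Japan*, Vol. 33, No. 1 (1990), pp. 22-45.

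[14] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang: A Quadratically Convergent $O(\sqrt nL)$-Iteration Algorithm for Linear Programming. *Mathematical Programming*, Vol. 59 (1993), pp. 151-162.

## Appendix

Bounds on the pure second derivatives of a function do not bound its mixed derivative, as $z_1z_2\log\|z\|$ shows. The following lemma shows that a one-sided bound on the pure third derivatives is enough to close this gap.

**Lemma A.1.** Let $f$ be $C^3$ on a neighborhood of $[-1/2,1/2]^2$. Suppose that on this square
$$|f_1|\le M_1,\qquad 0\le f_{jj}\le M_2,\qquad f_{jjj}\ge-M_3\qquad(j=1,2),$$
where $M_1,M_2,M_3\ge0$. Then
$$|f_{12}(0)|\le8M_1+\tfrac52M_2+\tfrac54M_3 .$$

**Proof:** Let $\alpha=1/2$ and $\beta\in[1/4,1/2]$. For $-1\le\tau\le1$, put
$$G(\tau)=\big(\alpha^2f_{11}-\alpha\beta f_{12}+\beta^2f_{22}\big)(\tau\alpha,\tau\beta).$$
The mixed third derivatives cancel on differentiation, as in the identity $(a+b)(a^2-ab+b^2)=a^3+b^3$. Thus
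$$G'(\tau)=\alpha^3f_{111}+\beta^3f_{222}\ge-M_3(\alpha^3+\beta^3).$$

We integrate this inequality over $[0,1]$ and over $[-1,0]$, and divide by $\alpha\beta$. Since $\alpha^2+\beta^2\le\frac52\alpha\beta$ and $\alpha^3+\beta^3\le\frac54\alpha\beta$, we obtain
$$f_{12}(\alpha,\beta)-M_4\le f_{12}(0)\le f_{12}(-\alpha,-\beta)+M_4,\qquad M_4=\tfrac52M_2+\tfrac54M_3 .$$

Now average over $\beta\in[1/4,1/2]$. The average of $f_{12}(\alpha,\beta)$ is $4\{f_1(\alpha,1/2)-f_1(\alpha,1/4)\}$, whose absolute value is at most $8M_1$. The same bound holds for the average of $f_{12}(-\alpha,-\beta)$. This proves the lemma. ∎
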